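# SeeUPO without Fixed Points: A Short Proof of Global Optimality for Sequential Turn Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

SeeUPO trains a multi-turn agent by improving one turn at a time, from the last to the first. Its main theorem (Hu et al., 2026, Theorem 2) asserts that the values converge and that every limit policy is globally optimal. The original argument uses an improvement theorem for multi-agent mirror learning, Berge's maximum theorem, a fixed-point claim, and backward induction on optimal policies.

We give a self-contained proof that needs none of these. It compares the update with two feasible policies and then takes expectations along a trajectory.

The original argument also uses two facts that its printed hypotheses do not supply: every history has positive weight, and values improve state by state. Two small examples show that the statement, read literally, is false for each of these reasons. We make the missing conditions explicit and prove both conclusions for general drift functionals and neighbourhoods.

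## 1 Introduction

Language-model agents act over many turns and are often rewarded only at the end. **SeeUPO** (Hu et al., 2026) treats each turn as a separate agent and updates these agents in reverse order. Its central guarantee is convergence to a globally optimal policy.

Several lines of work lie behind this guarantee. **(Mirror updates)** Mirror Learning (Kuba et al., 2022a) analyses policy improvement with a general penalty and constraint. Heterogeneous-Agent Mirror Learning (HAML; Kuba et al., 2022b) extends it to sequential multi-agent updates. The proof of Hu et al. follows their pattern. **(Backward training)** Bagnell et al. (2003), Klein et al. (2023) and Li et al. (2026) finish training the later stages before they train an earlier one. SeeUPO instead keeps changing all turns. **(Coverage)** Kakade and Langford (2002), Scherrer and Geist (2014), and Bhandari and Russo (2019) obtain global guarantees from first-order conditions when the sampling distribution covers the relevant states.

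However, *the existing proof for SeeUPO establishes more along the way than its conclusion needs*. It shows that a limit point is a fixed point of the update, which requires it to follow maximizers to the limit and to treat them as unique. It then identifies the optimal policy turn by turn.

We pass **only an inequality between objective values** to the limit. Two consecutive iterates may have different limits. This does no harm, because those limits have the same value.

**Contributions.**

- **A short proof.** Theorem 1 is proved in three elementary steps, without citing any convergence or improvement theorem.
- **The conditions the statement needs.** We give two counterexamples to the printed statement. For the printed update rule, we characterize the optimal limit points.
- **Extensions.** When every history is sampled, the same proof works for every update order.

**Organization.** Section 2 fixes the model and the update. Section 3 examines the original argument, and Section 4 describes ours. Section 5 concludes. Appendix A contains the theorem and its complete proof. Appendices B and C, which that proof does not use, contain the counterexamples and extensions.

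## 2 Preliminaries

### 2.1 Histories and Policies

Let $\mathcal S$ be the set of initial states and $\mathcal A$ the set of responses, both finite or countable. The histories at turn $t$ form the set $\mathcal H_t=\mathcal S\times\mathcal A^{t-1}$. We write $ha$ for $h$ followed by $a$. A history is *below* $x$ if it equals or extends $x$. The reward $r$ is a bounded function on $\mathcal H_{T+1}$.

A policy $\pi=(\pi^1,\dots,\pi^T)$ chooses, at each $h\in\mathcal H_t$, a distribution $\pi^t(\cdot\mid h)$ from a compact convex set $P_h$. Thus $\Pi^t=\prod_{h\in\mathcal H_t}P_h$ and $\Pi=\prod_t\Pi^t$. The proof of Hu et al. moves toward arbitrary point masses at single histories, so it concerns the case in which each $P_h$ is the whole simplex.

Values are defined by

$$
V_\pi=r\ \text{ on }\mathcal H_{T+1},\qquad V_\pi(h)=\sum_a\pi^t(a\mid h)\,V_\pi(ha)\ \text{ for }h\in\mathcal H_t. \tag{1}
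$$

Put $V^*(h)=\sup_{\sigma\in\Pi}V_\sigma(h)$, and put $J(\pi)=\mathbb E_{s\sim d}V_\pi(s)$ for a fixed initial distribution $d$.

Under pointwise convergence, $\Pi$ is compact and metrizable. Pointwise convergence of probability vectors to a probability vector implies $\ell^1$ convergence. Hence averages of uniformly bounded, pointwise convergent functions converge. In particular, $V_\pi(h)$ is continuous in $\pi$.

### 2.2 Initial-State Sampling and History Sampling

The update of turn $t$ averages over a set $\mathcal X_t$ of sampled states. Two conventions occur in Hu et al., and we treat them together.

- **Initial-state sampling:** $\mathcal X_t=\mathcal S$, with one sampling distribution for all turns. This is their printed rule.
- **History sampling:** $\mathcal X_t=\mathcal H_t$. This includes the maximization at each history used in Steps 3–4 of their proof.

For $h\in\mathcal H_t$, let $w_\pi(h)$ be the probability that $\pi$ reaches $h$ from the prefix of $h$ in $\mathcal X_t$. We say that $\pi$ **covers** $h$ if $w_\pi(h)>0$. Coverage refers only to nonterminal histories. Under history sampling, $w_\pi\equiv1$.

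For $p\in\Pi^t$ and $x\in\mathcal X_t$, define

$$
W_k^t(p,x)=V_{(\pi_k^{1:t-1},\,p,\,\pi_{k+1}^{t+1:T})}(x)
=\sum_{h\in\mathcal H_t\text{ below }x}w_{\pi_k}(h)\sum_a p(a\mid h)\,V_{\pi_{k+1}}(ha). \tag{2}
$$

This is affine in $p$. Iteration $k$ selects, for $t=T,\dots,1$, any

$$
\pi_{k+1}^t\in\operatorname*{arg\,max}_{p\in\mathcal U^t(\pi_k)}\ \mathbb E_{x\sim\beta^t_{\pi_k}}\Big[W_k^t(p,x)-\mathfrak D^t_{\pi_k}\big(p\mid x,\pi_{k+1}^{t+1:T}\big)\Big]. \tag{3}
$$

With exact advantages, cancelling the importance ratios in Equation (4) of Hu et al. gives $W_k^t(p,s)-W_k^t(\pi_k^t,s)$. The second term does not depend on $p$, so (3) is their update.

### 2.3 Drift Functionals and Neighbourhood Operators

We use the usual mirror-learning conditions, including the continuity assumptions that Hu et al. invoke in Step 2 of their proof.

- **(S) Sampling.** The distribution $\beta^t_\pi$ is positive on $\mathcal X_t$ and continuous in $\pi$.
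- **(D) Drift.** The penalty $\mathfrak D^t_\pi(p\mid x,\cdot)$ is nonnegative, depends on $p$ only below $x$, and vanishes at $p=\pi^t$. Its gradient there is zero: for each $q\in\Pi^t$, its value at $(1-\varepsilon)\pi^t+\varepsilon q$ is $o(\varepsilon)$. Its $\beta^t_\pi$-average is finite and jointly continuous in all policy arguments.
- **(N) Neighbourhood.** The set $\mathcal U^t(\pi)\subseteq\Pi^t$ is compact, is continuous in $\pi$, and contains a ball around $\pi^t$ in a metric for which line segments are continuous.

We need two consequences of (N). If $\pi_k\to\pi$, every $p\in\mathcal U^t(\pi)$ is a limit of points $p_k\in\mathcal U^t(\pi_k)$. For each $q\in\Pi^t$, the set $\mathcal U^t(\pi)$ contains $(1-\varepsilon)\pi^t+\varepsilon q$ for all small $\varepsilon\ge0$.

## 3 Analysis

Table 1 compares the ingredients of the two proofs.

**Table 1.** What each proof uses.

| Task | Hu et al. (2026) | This paper |
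|---|---|---|
| Value convergence | HAML improvement theorem | One comparison |
| Passage to the limit | Berge's maximum theorem | Limit of one inequality |
| Description of limit points | Fixed-point claim, using a unique maximizer | Not needed |
| Removal of the drift | Two arguments by contradiction | One division by $\varepsilon$ |
| Global optimality | Backward induction on optimal policies | Expectation along a trajectory |

### 3.1 Coverage and State-Wise Improvement

**Coverage.** Step 3 of the original proof passes from an average over initial states to optimality at every history. This requires every history to have positive weight. Coverage is automatic under history sampling. It is also automatic under initial-state sampling if every policy in $\Pi$ has full support. Otherwise the conclusion can fail, even from the uniform initial policy (Proposition 1).

**State-wise improvement.** Step 1 of the original proof passes from monotonicity of $J(\pi_k)$ to monotonicity of each $V_{\pi_k}(s)$. The standard justification (Kuba et al., 2022a, proof of Lemma 3.5) undoes the update at a single state. It needs the following property.

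- **(R) Reset.** If $p\in\mathcal U^t(\pi)$ and $x\in\mathcal X_t$, then replacing $p$ by $\pi^t$ below $x$ gives another member of $\mathcal U^t(\pi)$.

Property (R) holds for unconstrained updates, per-history constraints, and averaged-KL trust regions. It also holds for balls of the state-wise monotone metrics in the definition of HAML. It does not follow from merely *containing* such a ball, and without it both conclusions can fail (Proposition 2).

### 3.2 Summary: The Statement to Be Proved

The printed theorem cannot be proved word for word. We prove both of its conclusions with the two conditions above made explicit. If the sampling distribution does not depend on the policy, we can also dispense with (R) (Proposition 3).

## 4 Method

> **Principles of the Proof**
>
> 1. **Compare with undoing the update at one state.** Values never decrease, so the gain from an update tends to zero.
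> 2. **Compare with a short step in any direction.** The gain is linear in the step length and the drift is of smaller order. In the limit, no direction can therefore offer a gain.

The reset and the short step both appear in Kuba et al. (2022a), and mixture steps go back to Kakade and Langford (2002). The final passage from one-step inequalities to optimality is the standard verification argument of dynamic programming. The simplification lies in applying these comparisons directly to a limit of *pairs* of consecutive iterates.

**Theoretical Guarantees.** Under (S), (D), (N) and (R), values converge under either sampling convention. Under history sampling, every limit point is globally optimal. Under initial-state sampling, a limit point is optimal from a state exactly when it covers the histories visited by some policy that is optimal from that state. These claims are Theorem 1 in Appendix A. Appendix C also gives a class of on-policy updates for which full support of the iterates suffices, even if their limit is deterministic.

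## 5 Conclusions

The optimality guarantee for SeeUPO follows from two comparisons, once its implicit conditions are stated. The proof also shows that, when all histories are sampled, the guarantee does not depend on the reverse order.

**Limitations and Future Work.** Like the original theorem, ours is asymptotic and assumes exact advantages and exact maximization. It does not cover shared network parameters. We have not verified (D) for the clipped objective at policies with zero probabilities, and we make no claim about the practical algorithm SeeUPPO-GRAE. The effect of the update order on convergence rates is a separate question.

## Appendix A: Global Optimality of Sequential Updates

Write $\mathcal X=\bigcup_t\mathcal X_t$. Under both conventions, $\mathcal X$ contains $\mathcal S$.

> **Theorem 1 (Global Optimality).** Assume (S), (D), (N) and (R), and let $(\pi_k)$ follow (3) under either sampling convention.
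>
> 1. **(Value convergence)** For every $x\in\mathcal X$, the sequence $V_{\pi_k}(x)$ is nondecreasing and converges.
> 2. **(Comparison)** Let $\bar\pi$ be a limit point, $\sigma\in\Pi$ and $x\in\mathcal X$. If $\bar\pi$ covers every history that $\sigma$ can reach from $x$, then $V_{\bar\pi}(x)\ge V_\sigma(x)$.
> 3. **(Global optimality)** If a limit point $\bar\pi$ covers all histories, then $V_{\bar\pi}=V^*$ at every history and $J(\bar\pi)=\max_\Pi J$. This applies to every limit point under history sampling, and also under initial-state sampling when all policies in $\Pi$ have full support.

*Proof.* **Step 1 (Values Increase).** Fix $k$, $t$ and $x\in\mathcal X_t$. Reset $\pi^t_{k+1}$ to $\pi^t_k$ below $x$. The result is feasible by (R). Only the $x$-term of (3) changes, and its drift becomes zero. Since this term has positive weight and drifts are nonnegative, maximality gives

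$$
W_k^t(\pi_{k+1}^t,x)\ \ge\ W_k^t(\pi_k^t,x). \tag{4}
$$

So updating turn $t$ lowers no value on $\mathcal X_t$. Under history sampling it lowers no other value either: longer histories keep their values, and shorter ones average the values on $\mathcal H_t$ with unchanged weights.

Along the sequence of all single-turn updates, the value at each $x\in\mathcal X$ is therefore nondecreasing and bounded. This proves part 1, and shows that the two sides of (4) have the same limit.

**Step 2 (No Direction Gains in the Limit).** By compactness, choose a subsequence along which $(\pi_k,\pi_{k+1})\to(\bar\pi,\pi')$. Fix $t$. Write $W$, $\mathfrak D$ and $\beta$ for the objects in (2) and (3) with $(\bar\pi,\pi')$ in place of $(\pi_k,\pi_{k+1})$. By Step 1, $V_{\pi'}=V_{\bar\pi}$ on $\mathcal X$, and $W(\pi'^t,\cdot)=W(\bar\pi^t,\cdot)$.

Any $p\in\mathcal U^t(\bar\pi)$ is a limit of points $p_k\in\mathcal U^t(\pi_k)$. Compare $p_k$ with the maximizer in (3), discard the maximizer's nonnegative drift, and take limits:

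$$
\mathbb E_{x\sim\beta}\big[W(p,x)-\mathfrak D(p\mid x)\big]\ \le\ \mathbb E_{x\sim\beta}\,W(\pi'^t,x). \tag{5}
$$

Given $q\in\Pi^t$ and $x\in\mathcal X_t$, let $p$ equal $(1-\varepsilon)\bar\pi^t+\varepsilon q$ below $x$ and $\bar\pi^t$ elsewhere. For small $\varepsilon>0$ it lies in $\mathcal U^t(\bar\pi)$. All other states cancel from (5). Since $W$ is affine and $\beta(x)>0$, what remains is

$$
\varepsilon\big[W(q,x)-W(\bar\pi^t,x)\big]\ \le\ \mathfrak D(p\mid x)=o(\varepsilon).
$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$:

$$
W(q,x)\ \le\ W(\bar\pi^t,x)=W(\pi'^t,x). \tag{6}
$$

**Step 3 (Expectation along a Trajectory).** Suppose $\bar\pi$ covers $h\in\mathcal H_t$. Apply (6) at the prefix of $h$ in $\mathcal X_t$, with $q$ equal to $\sigma^t$ at $h$ and to $\pi'^t$ elsewhere. By (2), only the $h$-terms differ. Dividing by $w_{\bar\pi}(h)$ gives

$$
\sum_a\sigma^t(a\mid h)\,V_{\pi'}(ha)\ \le\ V_{\pi'}(h).
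$$

Now run $\sigma$ from the state $x$ of part 2. By this inequality, the expectation of $V_{\pi'}$ at the current history never increases. It starts at $V_{\pi'}(x)=V_{\bar\pi}(x)$ and ends at the expected reward $V_\sigma(x)$. This proves part 2.

If all histories are covered, part 2 gives $V_{\bar\pi}=V^*$ on $\mathcal X$, and hence $J(\bar\pi)=\max_\Pi J$. Under initial-state sampling, $\bar\pi$ then reaches every history, so a better continuation at any history would improve the value of its initial state. Thus $V_{\bar\pi}=V^*$ everywhere. ∎

**Discussion.** When each $P_h$ is the whole simplex, $V_{\bar\pi}=V^*$ says that $\bar\pi(\cdot\mid h)$ is supported on $\arg\max_aV^*(ha)$. This is the conclusion $\bar\pi=\pi^*$ of Hu et al., with ties allowed. Part 2 also gives the criterion stated in Section 4: covering an optimal policy is sufficient, and it is necessary because $\bar\pi$ covers its own histories.

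## Appendix B: Counterexamples to the Printed Statement

Both examples use initial-state sampling, $\mathcal A=\{0,1\}$ and the full policy space. In both, the maximizers along the run are unique and all iterates have full support.

### B.1 Failure without Coverage

> **Proposition 1.** There is a two-turn problem satisfying (S), (D), (N) and (R) in which the run from the uniform policy has $J(\pi_k)\to3$, although $\max_\Pi J=4$.

The mechanism is that one history receives a summable sequence of weights. Laroche and Tachet des Combes (2021) study this obstruction for policy gradients.

*Proof.* **Step 1 (Construction).** Take one initial state and rewards

$$
r(0,0)=r(0,1)=3,\qquad r(1,0)=0,\qquad r(1,1)=4.
$$

Write $u=\pi^1(1)$, $y=\pi^2(1\mid1)$ and $z=\pi^2(1\mid0)$, so that $J=3(1-u)+4uy$. Take $\mathcal U^t=\Pi^t$. With primes marking the candidate policy, set

$$
\mathfrak D^2=32\big[(y'-y)^2+(z'-z)^2\big],\qquad \mathfrak D^1=\frac{\max(u-u',0)^2}{u},
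$$

where $\mathfrak D^1=0$ if $u=0$. Both drifts are nonnegative and vanish with zero gradient at the old policy. Both are continuous; at $u=0$ this follows from $0\le\mathfrak D^1\le u$.

**Step 2 (The Run).** Suppose that $u>0$, $y\ge\frac12$ and $y+\frac u4\le\frac58$, as holds for the uniform policy. Maximizing the two concave objectives in reverse order gives

$$
z'=z,\qquad y'=y+\tfrac u{16}\in\big[\tfrac12,\tfrac58\big],\qquad u'=u\big(2y'-\tfrac12\big)\in\big[\tfrac u2,\tfrac{3u}4\big].
$$

Then $y'+\frac{u'}4\le y+\frac u4$, so the three inequalities persist. Hence $u_k\to0$ and $J(\pi_k)\to3$. ∎

### B.2 Failure without Reset

> **Proposition 2.** There is a one-turn problem satisfying (S), (D) and (N), with a run whose values do not converge and whose limit points are all suboptimal.

*Proof.* Take two initial states and $r(s,a)=a$. A policy is the pair $(u,v)$ of probabilities of action $1$, and these are also its two values. Take zero drift and $\beta_{(u,v)}\propto(2-u,\,2-v)$. Let $\mathcal U(u,v)$ be the closed sup-norm ball of radius $\frac1{20}$ around $(u,v)$ in $[0,1]^2$, together with the point $(v,u)$. This set is compact and continuous in $(u,v)$.

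At $(\frac34,\frac14)$ we have $\beta=(\frac5{12},\frac7{12})$. A move within the ball gains at most $\frac1{20}$, while swapping the coordinates gains $\frac1{12}$. By symmetry, the run alternates between $(\frac34,\frac14)$ and $(\frac14,\frac34)$. The optimal policy is $(1,1)$. ∎

## Appendix C: Extensions

### C.1 Fixed Sampling Distributions

> **Proposition 3.** Assume (S), (D) and (N), with sampling distributions independent of the policy. Assume either history sampling, or initial-state sampling with some limit point that covers all histories. Then $V_{\pi_k}\to V^*$ on $\mathcal X$, so every limit point maximizes $J$.

*Proof.* **Step 1 (Averages Suffice).** Inequality (5) does not use (R). Suppose a limit pair $(\bar\pi,\pi')$ satisfies

$$
\mathbb E_\beta W(\pi'^t,x)\le\mathbb E_\beta W(\bar\pi^t,x). \tag{7}
$$

The same short step then gives $W(q,x)\le W(\bar\pi^t,x)$ for all $q$ and $x$. Taking $p=\bar\pi^t$ in (5) shows that (7) is an equality. Since $\beta$ is positive, the choice $q=\pi'^t$ forces $W(\pi'^t,\cdot)=W(\bar\pi^t,\cdot)$. Thus (7) implies (6).

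**Step 2 (Initial-State Sampling).** Comparing with $p=\pi_k^t$ in (3) shows that no single-turn update lowers the $\beta$-average of the values. This average converges, so (7), and hence (6), holds for every limit pair and every $t$. Chaining the equalities in (6) over $t$ gives $V_{\pi'}=V_{\bar\pi}$ on $\mathcal S$.

Step 3 of Theorem 1 now applies to the covering limit point, so $\mathbb E_\beta V_{\pi_k}\to\mathbb E_\beta V^*$. Since $V_{\pi_k}\le V^*$ and $\beta$ is positive, convergence holds at each state.

**Step 3 (History Sampling).** Suppose $V_{\pi_k}\to V^*$ on $\mathcal H_{t+1}$, which is trivial for $t=T$. Put $f_k=\mathbb E_{h\sim\beta^t}V_{\pi_k}(h)$. Choose a limit pair along a subsequence on which $f_{k+1}\to\liminf_jf_j$. The left and right sides of (7) are the limits of $f_{k+1}$ and $f_k$ along this subsequence, so (7) holds. By (6), for all $\sigma\in\Pi$ and $h\in\mathcal H_t$,

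$$
V_\sigma(h)\le\sum_a\sigma^t(a\mid h)V^*(ha)=W(\sigma^t,h)\le V_{\pi'}(h).
$$

Hence $\liminf_jf_j=\mathbb E_{\beta^t}V^*$. As in Step 2, $V_{\pi_k}\to V^*$ on $\mathcal H_t$. Downward induction on $t$ completes the proof. ∎

### C.2 On-Policy Drifts

> **Corollary 1.** Let $\mathcal S$ and $\mathcal A$ be finite, and use initial-state sampling with (S) and (N). Suppose each $\mathcal U^t(\pi)$ is a product over histories. Suppose the drift at $s$ is the $w_\pi$-weighted sum, over $h\in\mathcal H_t$ below $s$, of continuous per-history drifts satisfying (D). If every iterate has full support, then $V_{\pi_k}\to V^*$ at every history.

*Proof.* The objective (3) is a positively weighted sum of per-history objectives, maximized over a product set. Each term is therefore maximized separately. The same sequence is thus a run of history sampling with uniform $\beta^t$. Product neighbourhoods satisfy (R), so Theorem 1 applies. ∎

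### C.3 Other Update Orders

> **Corollary 2.** Under history sampling, Theorem 1 remains true if each iteration updates the turns in an arbitrary order. Here each update uses the current policies of the other turns, and its drift is conditioned on the turns already updated.

*Proof.* Step 1 of Theorem 1 does not use the order. In Step 2, pass to a further subsequence on which the order is constant. By Step 1, the current value at each $ha$ tends to $V_{\pi'}(ha)$, whichever turns have already been updated. The limiting function is therefore again $W(p,h)=\sum_ap(a\mid h)V_{\pi'}(ha)$, and the rest of the proof is unchanged. ∎
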